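# The Sharp Soft Recovery Radius for Point-like Heat Sources from Noisy Samples, at Short and at Fixed Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flinth and Hashemi showed that TV-constrained least squares, applied to grid samples of a planar thermal field at time $t$, finds a positive source of relative amplitude $c$ to within about $\sqrt{4t\log(2/c)}$. We determine the optimal worst-case radius, with its leading constant, for sufficiently fine grids and sufficiently small noise. We treat two asymptotic regimes: short times, and weak sources at a fixed time. In particular, suppose that $c\to0$, the TV budget is exact and the normalized noise level is $c^\alpha$ with $\alpha>1$. At a fixed time, the Flinth–Hashemi radius is then asymptotically optimal. At short times, it improves by an explicit factor, which tends to $2/\pi$ as $\alpha\downarrow1$.**

***Index Terms*—Soft recovery, Super-resolution, Thermal field, Lower bounds, Interpolation inequality.**

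## I. Introduction

Locating heat or pollution sources from a few sensor readings is a basic task in thermal and environmental monitoring. Diffusion quickly erases fine detail, so one needs to know how precisely a source can be located when the readings are noisy and other sources are present. We first review what is known.

Total variation (TV) minimization recovers separated point sources from Fourier data [3] and from samples of a Gaussian blur [4]. For positive sources, separation is unnecessary [5]. The multivariate results [6], [7] give exact recovery of $s$ sources from $2s+1$ samples per axis, together with noise bounds whose constants depend on the configuration.

In statistical Gaussian deconvolution, the minimax Wasserstein error from $n$ observations has order $(\log n)^{-1/2}$ [8]. This suggests the order of the localization error for a source of fixed amplitude. It does not give the constant or the dependence on the amplitude. The recent work [9] studies local rates for atoms that are isolated from the rest of the measure.

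Flinth and Hashemi [1], [2] make no assumption on the number or separation of the sources. Their *soft recovery* theorem says that every solution of a TV program has a support point within about $\sqrt{4t\log(2/c)}$ of a source of relative amplitude $c$. They leave open whether this precision can be improved.

In this work, we answer that question with matching upper and lower bounds in two regimes, both for fine grids and small noise. To our knowledge, the leading constant was not previously known in either. The main tool is an explicit function of complex time, which yields both an interpolation inequality for the heat equation and dual certificates that asymptotically attain it. Section II states the results, and Section III proves them.

## II. Problem Formulation and Theoretical Guarantees

Let $G(x,t)=(4\pi t)^{-1}e^{-|x|^2/4t}$ be the heat kernel on $\mathbb R^2$. We use the model of [1]:

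- The initial state is $\mu_0=c\delta_{p_0}+\nu$, where $p_0\in[-1/2,1/2]^2$. We take $0<c\le1/2$. The other sources form an arbitrary finitely supported positive measure $\nu$ of mass $1-c$ on $\mathbb R^2\setminus\{p_0\}$.
- The field is sampled at one time $t$ on a grid:
$$M\mu=\Big(\int G(p-j/m,t)\,d\mu(p)\Big)_{j\in\{-m,\dots,m\}^2}.$$
- The data are $b=M\mu_0+\mathbf e$ with $\|\mathbf e\|_2\le\epsilon$, where $\epsilon>0$.

For a budget $\rho\ge1$, one solves the following program over signed measures on $\mathbb R^2$:
$$\min\|M\mu-b\|_2\quad\text{subject to}\quad\|\mu\|_{TV}\le\rho.\tag{$\mathcal P$}$$

The *soft recovery radius* $R$ is the supremum of $\operatorname{dist}(p_0,\operatorname{supp}\mu_*)$ over all $\nu$, all $\mathbf e$ and all minimizers $\mu_*$. For $m\gtrsim(1+t^{-1/2})/c$, the bound of Flinth and Hashemi reads
$$R\le\sqrt{4t\log\Big[\Big(\frac c2-\frac{3(2\epsilon+\rho-1)}{4\rho}\Big)^{-1}\Big]}.\tag{1}$$
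We quote it from [2, Theorem 2.7], whose width parameter $\Lambda$ is our $t$.

Our results involve two numbers:
$$L=\operatorname{arcosh}\frac{1+\rho-c}{c},\qquad D=\log\frac{m\rho}{\epsilon\sqrt t}.$$
The first measures how weak the source is, and the second how accurate the data are. Note that $L>1$. For $L\le D$, define
$$R_\circ(t,L,D)=\frac4\pi\sqrt{tD}\,\sin\theta,\quad\text{where}\quad 2\theta+\sin2\theta=\frac{\pi L}{D},\quad 0<\theta\le\frac\pi2 .$$
All limits are taken along arbitrary sequences of parameters $(p_0,c,\rho,\epsilon,m,t)$ that satisfy the stated conditions.

**Theorem 1** (Lower bound and short times)**.**

*(a) Let $2tm^2\ge1$ and $D\ge0$. If $L\le D+2$, then $R\ge R_\circ(t,L,D+2)$. If $L>D+2$, then $R=\infty$.*

*(b) Suppose that $D\to\infty$, $\limsup L/D<1$, $tD\to0$ and $\pi m\ge\sqrt{D/t}$. Then*
$$R=(1+o(1))\,R_\circ(t,L,D).$$

The condition $tD\to0$ says that the sensor array is wide compared with the relevant diffusion length. At a fixed time, the edge of the array matters and the law changes.

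**Theorem 2** (Fixed time)**.** *Fix $t>0$. Suppose that $L\to\infty$, $\limsup L/D<1$ and $m\ge D$. With $N=2D/\log D$,*
$$R=(1+o(1))\,2\sqrt{tN}\,\sinh\theta,\quad\text{where}\quad 2\theta+\sinh2\theta=\frac{2L}{N}.$$

Substituting $L\sim\log(1/c)$ shows how far (1) can be improved.

**Corollary 3.** *Let $\rho=1$, $c\to0$ and $\epsilon\sqrt t/m=c^{\alpha+o(1)}$ for a fixed $\alpha>1$.*

*(i) If $t$ is fixed and $m\ge D$, then $R\sim\sqrt{4t\log(2/c)}$.*

*(ii) If $t\log(1/c)\to0$ and $\pi m\ge\sqrt{D/t}$, then $R\sim\kappa(\alpha)\sqrt{4t\log(2/c)}$, where*
$$\kappa(\alpha)=\tfrac2\pi\sqrt\alpha\,\sin\theta,\qquad 2\theta+\sin2\theta=\pi/\alpha.$$

Part (i) includes parameters covered by (1), such as $m\asymp1/c$ and $\epsilon=c^2$. Hence even the constant $4$ in (1) cannot be lowered in general. In part (ii), $\kappa$ decreases from $\kappa(1+)=2/\pi$, with $\kappa(2)\approx0.364$. For $0<\alpha<1$ and $2tm^2\ge1$, Theorem 1(a) eventually gives $R=\infty$.

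The theorems also quantify the cost of overestimating the budget. The bound (1) is void once $\rho\ge1+c$, whereas $\rho$ enters our formulas only logarithmically. For fixed $c$ and $\rho$, Theorem 1(b) gives
$$R\sim\sqrt{t/D}\;\operatorname{arcosh}\frac{1+\rho-c}{c}.$$

For $\rho=1$, the lower bounds reflect a limit of the data themselves. We construct two finite positive configurations of unit mass whose samples differ by at most $\epsilon$. One has a source of amplitude $c$ at $p_0$, and the other has no source in the disc in question. As [1] permits, their other sources may lie outside the sensor array.

## III. Proofs

### A. Normalization and duality

We move $p_0$ to the origin, divide lengths by $\sqrt{2t}$ and multiply the data by $4\pi t$. The kernel becomes $g(p)=e^{-|p|^2/2}$, and the radius becomes $\mathcal R=R/\sqrt{2t}$. We still write $M$ for the measurement map. Put
$$A=(8t)^{-1/2},\qquad h=2A/m,\qquad K=\cosh L .$$
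Then $\rho\le cK=1+\rho-c\le2\rho$, and the noise bound becomes $\epsilon'=\sqrt8\,\pi\rho\,e^{-D}/h$. The sensor set $X$ lies in a translate $X_\infty$ of $h\mathbb Z^2$, and
$$X_\infty\cap[-A,A]^2\subset X\subset[-3A,3A]^2.$$

For $a\in\mathbb R^X$, let $\eta_a=\sum_xa_xg(\cdot-x)$. Cauchy–Schwarz gives, also for coefficients on $X_\infty$,
$$\sum_x|a_x|\,g(p-x)\le(1+\sqrt\pi/h)\|a\|_2.\tag{2}$$
Write $E_r=\{x\in\mathbb R:|x|\ge r\}$ for $r>0$.

**Lemma 4** (Lower bounds)**.** *Let $0<K'<K$. Suppose that $|f(0)|\le K'$ for every $f(z)=a_0+\eta_a(z,0)$ with real coefficients such that $|f|\le1$ on $E_r$ and $\|a\|_2\le he^D/4$. Then $\mathcal R\ge r$.*

*Proof.* Let $\mathcal C$ be the set of vectors $(\tau(\mathbb R^2),M\tau-\mathbf e)$, where $\tau$ is finitely supported in $E_r\times\{0\}$, $\|\tau\|_{TV}\le cK$ and $\|\mathbf e\|_2\le\epsilon'$. This set is convex and symmetric. Its support function is the norm
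$$(a_0,a)\mapsto cK\sup_{E_r}|f|+\epsilon'\|a\|_2 .$$
If this norm is at most $cK$, the hypothesis applies, because $cK/\epsilon'\le he^D/4$. The pairing of $(a_0,a)$ with $(c,cM\delta_0)$ is $cf(0)$. Hence
$$(c,cM\delta_0)\in(K'/K)\,\overline{\mathcal C}\subset\mathcal C.$$
We obtain such a $\tau$ with total mass $c$ and $M\tau=cM\delta_0+\mathbf e$. Let $\tau_-$ be its negative part.

If $\|\tau_-\|_{TV}\ge1-c$, let $\nu$ be the multiple of $\tau_-$ with mass $1-c$. Then $\|\tau+\nu\|_{TV}\le cK-(1-c)=\rho$. Otherwise, let $\nu$ be $\tau_-$ plus an atom in $E_r\times\{0\}$ that brings its mass to $1-c$. Then $\tau+\nu$ is a probability measure.

In both cases, $\mu_*=\tau+\nu$ is feasible and $M\mu_*=M(c\delta_0+\nu)+\mathbf e$. It is therefore a minimizer with no support in $\{|p|<r\}$. Its total mass is $1$, so it is positive when $\rho=1$. ∎

The functions in Lemma 4 satisfy $|a_0|\le1$, since $f(x)\to a_0$ as $x\to\infty$.

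**Lemma 5** (Upper bounds)**.** *Fix $\gamma>0$. Along a sequence of parameters, let $\psi$ be continuous and satisfy*
$$\psi\ge-1\text{ on }\mathbb R^2,\qquad|\psi(p)|\le1\text{ for }|p|\ge r,\qquad\psi(0)\ge\cosh((1+\gamma)L).\tag{3}$$
*If there are vectors $a$ with $\|\psi-\eta_a\|_\infty\to0$ and $\|a\|_2=o(he^D)$, then eventually $\mathcal R\le r$.*

*Proof.* Since $\mu_0$ is feasible, $\|M(\mu_*-\mu_0)\|_2\le2\epsilon'$. Therefore
$$\Big|\int\psi\,d(\mu_*-\mu_0)\Big|\le2\epsilon'\|a\|_2+2\rho\|\psi-\eta_a\|_\infty=o(cK).$$
If $\mu_*$ has no support in $\{|p|<r\}$, this gives $c\psi(0)-(1-c)\le\rho+o(cK)$, that is, $\psi(0)\le(1+o(1))K$. But (3) and $L>1$ give $\psi(0)\ge K\cosh\gamma$. ∎

### B. An interpolation inequality and Theorem 1(a)

Define
$$J(r,S)=\min_{0<\vartheta\le1}\Big(\vartheta S+\frac{\pi r^2}4\cot\frac{\pi\vartheta}2\Big)=\int_0^r\sqrt{\big(2S-\pi^2x^2/4\big)_+}\,dx .$$
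To check the equality, let $r=\pi^{-1}\sqrt{8S}\sin\theta$. The minimum is attained at $\vartheta=2\theta/\pi$, and both sides equal $S(2\theta+\sin2\theta)/\pi$. For larger $r$, both equal $S$.

For $L\le S$, let $r_J(L,S)$ be the least solution of $J(r,S)=L$. Then $R_\circ=\sqrt{2t}\,r_J$. Moreover,
$$r_J(L,S)=\frac{L}{\sqrt{2S}}\;\Omega(L/S),\tag{4}$$
where $\Omega$ is continuous and positive on $[0,1]$ and $\Omega(0)=1$.

**Lemma 6.** *Let $f$ be entire and real on $\mathbb R$. Suppose that $|f|\le1$ on $E_r$ and $|f(x+iy)|\le Be^{y^2/2}$ everywhere. Then*
$$|f(0)|\le\cosh J\big(r,\log(1+2B)\big).$$

*Proof.* Passing to the even part, we may assume that $f(z)=F(z^2)$ with $F$ entire. Fix $\vartheta\in(0,1]$ and put
$$Q=\frac{\pi^2r^2}8,\qquad S=\frac{Q}{\sin^2(\pi\vartheta/2)}\ge Q,$$
$$\Phi(T)=ST+\frac{\pi r^2}4\cot\frac{\pi T}2,\qquad v(T)=-2T^2\Phi'(T).\tag{5}$$
Then $\Phi'(T)=S-Q/\sin^2(\pi T/2)$, so $\Phi'(\vartheta)=v(\vartheta)=0$. In the strip $0\le\operatorname{Re}T\le1$, the only singularity of $\Phi$ is a simple pole at $0$. Hence $v$ and $(T\Phi)'$ are holomorphic on the closed strip.

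Let $\Gamma(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and satisfies $\Gamma(w)\le\log(1+2|w|)$. The function
$$U(T)=\Gamma\big(F(v(T))\big)-\operatorname{Re}\big(\Phi(T)+T\Phi'(T)\big)$$
is subharmonic in the strip and continuous on its closure. It is bounded above by $O(1+|T|^2)$. We estimate it on the two edges, writing $u=\pi y/2$.

For $T=iy\ne0$, the number $\Phi+T\Phi'$ is purely imaginary, and
$$v=2y^2\big(S+Q/\sinh^2u\big)\ge2Qy^2\coth^2u=r^2(u\coth u)^2\ge r^2.$$
Thus $F(v)\in[-1,1]$, and $U=0$ on this edge.

For $T=1+iy$, we have $\operatorname{Re}\Phi=S$ and $\Phi'=S-Q/\cosh^2u\ge0$. Hence $v=z^2$ with $z=iT\sqrt{2\Phi'}$, and $(\operatorname{Im}z)^2/2=\Phi'$. Consequently
$$U\le\log(1+2B)+\Phi'-(S+\Phi')=\log(1+2B)-S.$$

The Phragmén–Lindelöf principle gives $U(\vartheta)\le\vartheta(\log(1+2B)-S)$. Since $U(\vartheta)=\Gamma(f(0))-\Phi(\vartheta)$, we obtain
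$$\Gamma(f(0))\le\vartheta\log(1+2B)+\frac{\pi r^2}4\cot\frac{\pi\vartheta}2 .$$
Minimize over $\vartheta$, and use $\Gamma(w)=\operatorname{arcosh}|w|$ for real $|w|\ge1$. ∎

*Proof of Theorem 1(a).* The assumption $2tm^2\ge1$ means $h\le1$. By (2), every $f$ in Lemma 4 satisfies $|f(x+iy)|\le2e^De^{y^2/2}$. Since $1+4e^D\le e^{D+2}$, Lemma 6 gives $|f(0)|\le\cosh J(r,D+2)$. Thus $\mathcal R\ge r$ whenever $J(r,D+2)<L$. This proves both claims. ∎

### C. Certificates and Theorem 1(b)

We first transfer certificates to the grid. For this we use the Gaussian-regularized sampling series studied in [10].

**Lemma 7.** *Assume the hypotheses of Theorem 1(b), and fix $\gamma\in(0,1)$. Suppose that $\phi=g*\lambda$ satisfies (3), where $\lambda$ is real and $\|\lambda\|_\infty\le e^{(1-\gamma)D}$. Then eventually $\mathcal R\le\sqrt{1+\gamma}\,r$.*

*Proof.* The hypotheses give $\pi/h\ge\sqrt{2D}$ and $A^2/D\to\infty$. Put
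$$\tilde\lambda(y)=(1+\gamma)\lambda\big(\sqrt{1+\gamma}\,y\big)e^{-\gamma|y|^2/2}.$$
Completing the square shows that
$$\psi(p):=(g*\tilde\lambda)(p)=e^{-\frac{\gamma|p|^2}{2(1+\gamma)}}\,\phi\big(p/\sqrt{1+\gamma}\big).$$
So $\psi$ satisfies (3) with radius $\sqrt{1+\gamma}\,r$.

Let $\Sigma(y)=\prod_{j=1}^2\frac{\sin(\pi y_j/h)}{\pi y_j/h}$. For a Schwartz function $\varphi(x)=\int e^{i\xi\cdot x}W(\xi)\,d\xi$, Poisson summation gives the classical aliasing bound
$$\Big|\varphi(y)-\sum_{x\in X_\infty}\varphi(x)\Sigma(y-x)\Big|\le2\int_{|\xi|>\pi/h}|W(\xi)|\,d\xi .$$
Apply it to $\varphi(x)=g(p-x)e^{-\gamma|y-x|^2/2}$, which is a Gaussian of height at most $1$. Here $|W|$ is at most the centered normal density with covariance $(1+\gamma)\mathrm{Id}$. The right side is therefore at most $2e^{-D/(1+\gamma)}$. Set
$$a_x=\int\tilde\lambda(y)\,e^{-\gamma|y-x|^2/2}\,\Sigma(y-x)\,dy .$$
Integrating against $\tilde\lambda$ and using $1/(1+\gamma)>1-\gamma$, we find
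$$\Big\|\psi-\sum_{x\in X_\infty}a_xg(\cdot-x)\Big\|_\infty\le2e^{-D/(1+\gamma)}\|\tilde\lambda\|_1\to0.$$

It remains to bound and truncate $a$. For $w\in\mathbb R^2$, the function $u\mapsto e^{-\gamma|u|^2/2-w\cdot u}$ is an integral of characters $e^{i\xi\cdot u}$ against a measure of total variation $e^{|w|^2/2\gamma}$. For each $\xi$, the functions $y\mapsto e^{i\xi\cdot(y-x)}\Sigma(y-x)$, $x\in X_\infty$, are orthogonal and have $L^2$-norm $h$. The inequalities of Bessel and Minkowski yield
$$\big\|(e^{w\cdot x}a_x)_x\big\|_2\le h\,e^{|w|^2/2\gamma}\,\|e^{w\cdot y}\tilde\lambda(y)\|_{L^2}\le C_\gamma h\,e^{|w|^2/\gamma+(1-\gamma)D}.$$

Taking $w=0$ gives $\|a\|_2=o(he^D)$. Now take the four vectors $w$ of length $\gamma A/2$ along the axes. They show that the part of $a$ outside $X$ has norm at most $C_\gamma he^{D-\gamma A^2/4}=o(h)$. By (2), discarding it changes the sum by $o(1)$. Lemma 5 now applies. ∎

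*Proof of Theorem 1(b).* The lower bound follows from part (a) and (4). For the upper bound, we may pass to a subsequence on which $L/D\to q\in[0,1)$. Fix $\gamma>0$ with $(1+2\gamma)q<1-2\gamma$, and put $S=(1-2\gamma)D$.

*Case $q=0$.* Here the classical Dolph–Chebyshev limit function [11] suffices. With $\sigma=\sqrt{2S}$ and $r=(1+\gamma)L/\sigma$, the function
$$\phi(p)=\cos\big(\sigma\sqrt{p\cdot p-r^2}\big)$$
is entire on $\mathbb C^2$ and satisfies (3). The inequality $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, applied to $z=(p+iy,ir)\in\mathbb C^3$, gives $|\phi(p+iy)|\le e^{\sigma(r+|y|)}$.

Let $Z,Z'$ be independent standard normal vectors in $\mathbb R^2$, and define the real function $\lambda(p)=(2\pi)^{-1}\mathbb E\,\phi(p+iZ)$. By the mean value property,
$$(g*\lambda)(p)=\mathbb E\,\phi(p+Z'+iZ)=\phi(p).$$
Since $\sigma r=o(D)$, we eventually have
$$\|\lambda\|_\infty\le C(1+\sigma)e^{\sigma r+S}\le e^{(1-\gamma)D}.$$

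*Case $q>0$.* Let $r=r_J((1+2\gamma)L,S)$, and define $\Phi$ by (5) with these values of $r$ and $S$. The minimizer $\vartheta$ in $J(r,S)$ satisfies $\Phi'(\vartheta)=0$ and $\Phi(\vartheta)=(1+2\gamma)L$. Along the sequence, $\vartheta$ converges to a point of $(0,1)$, and $r^2/D$ converges to a positive number. Define $\phi=\chi^2$, where
$$\chi(p)=\frac1{2\pi i}\int_{\operatorname{Re}T=\beta}\exp\Big(\frac{\Phi(T)}2-\frac{|p|^2}{4T}+T^2\Big)\,dT .$$
The integral is real by symmetry, so $\phi\ge0$. By Cauchy's theorem, it does not depend on $\beta\in(0,2)$. We use three choices of $\beta$, together with the identity
$$\operatorname{Re}\cot\frac{\pi(\beta+iy)}2=\frac{\sin\pi\beta}{\cosh\pi y-\cos\pi\beta}.\tag{6}$$

First let $|p|\ge r$. The function $\Phi(T)-r^2/(2T)$ is holomorphic on $0\le\operatorname{Re}T\le1$. Its real part is bounded there and vanishes on the imaginary axis. Also $\operatorname{Re}[(|p|^2-r^2)/T]\ge0$. Letting $\beta\downarrow0$ gives
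$$|\chi(p)|\le\frac1{2\pi}\int e^{-y^2}dy<1.$$

Next take $p=0$ and $\beta=\vartheta$. By (6), there is $c_1>0$, independent of the index in the sequence, with
$$\operatorname{Re}\Phi(\vartheta+iy)\le\Phi(\vartheta)-c_1D\min(y^2,1).$$
Moreover, $\Phi/D$ converges locally uniformly and $\Phi''(\vartheta)\asymp D$. Laplace's method therefore gives
$$\chi(0)\sim\frac{e^{\vartheta^2+\Phi(\vartheta)/2}}{\sqrt{\pi\Phi''(\vartheta)}}.$$
Thus $\phi(0)\ge e^{(1+2\gamma)L}/(CD)$. Since $L\asymp D$, condition (3) eventually holds.

Finally take $\beta=1+1/D$. Then $\chi^2$ is a double integral of Gaussians $e^{-|p|^2/2T}$, where $1/T=(1/T_1+1/T_2)/2$ and $\operatorname{Re}T_1=\operatorname{Re}T_2=\beta$. Inversion maps the half-plane $\operatorname{Re}T\ge\beta$ onto a closed disc with one boundary point removed. That set is convex, so $\operatorname{Re}T\ge\beta$ as well. Hence
$$e^{-|\cdot|^2/2T}=g*\Big(\frac{T}{2\pi(T-1)}\,e^{-|\cdot|^2/(2(T-1))}\Big),$$
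and the function in parentheses has modulus at most $1+D$. By (6), $\operatorname{Re}\Phi\le S+1$ on the contour. Integrating and taking real parts gives $\phi=g*\lambda$, where eventually
$$\|\lambda\|_\infty\le CDe^S\le e^{(1-\gamma)D}.$$

In both cases, Lemma 7 gives $\mathcal R\le\sqrt{1+\gamma}\,r$. By (4), the ratio $r/r_J(L,D)$ has a limit, and this limit tends to $1$ as $\gamma\downarrow0$. ∎

*Remark.* For the real solution $u$ of the heat equation with bounded initial value $u_0$, Lemma 6 gives
$$|u(0,t)|\le\exp\Big(\frac{\pi r^2}{8t}\cot\frac{\pi\vartheta}2\Big)\Big(\sup_{|x|\ge r}|u(x,t)|\Big)^{1-\vartheta}\big(3\|u_0\|_\infty\big)^{\vartheta},\qquad0<\vartheta<1.$$
The functions $\chi^2$ show that the coefficient of $r^2/t$ is optimal for every $\vartheta$. Inequalities of this type are known in $L^2$ for general thick observation sets, without sharp constants [12].

### D. Proof of Theorem 2

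Now $A$ is fixed, and constants $C$ may depend on it. Define
$$H(r,N)=\int_0^r\sqrt{2N+x^2}\,dx .$$
For $r=\sqrt{2N}\sinh\theta$, this equals $N(2\theta+\sinh2\theta)/2$. We must show that $\mathcal R\sim r_H$, where $H(r_H,N)=L$. The definition gives
$$H(\zeta r,N)\ge\zeta H(r,N)\ge H(r,\zeta^2N)\qquad(\zeta\ge1).\tag{7}$$

The next lemma is a case of the weighted Bernstein–Walsh inequality [13]. We include a direct proof.

**Lemma 8.** *If $P$ is a polynomial of degree at most $2k$ and $|P(x)|e^{-x^2/2}\le1$ on $E_r$, then $|P(0)|\le e^{H(r,2k)}$.*

*Proof.* The case $k=0$ is immediate. Otherwise, write the even part of $P$ as $P_1(x^2-r^2)$, and put $v(\omega)=k(2-\omega-1/\omega)$. The function $\omega^kP_1(v(\omega))e^{k(\omega-1)}$ is entire. On the unit circle, $v\ge0$ and its modulus is $|P_1(v)|e^{-v/2}\le e^{r^2/2}$. Apply the maximum principle at $\omega=e^{-2\theta}$, where $r=2\sqrt k\sinh\theta$, so that $v=-r^2$. This gives $|P(0)|\le e^{k(2\theta+\sinh2\theta)}$. ∎

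*Reduction to polynomials.* We use Taylor truncation and moment matching, as is usual for Gaussian mixtures (see, e.g., [14]). Fix a small $\gamma>0$, and let $n$ be the least even integer with $n\ge(1+\gamma)N$. Let $\exp_n$ be the Taylor polynomial of $\exp$ of degree $n$. For $x\in X$,
$$g(p)\,|e^{p\cdot x}-\exp_n(p\cdot x)|\le e^{|x|^2-|p|^2/4}\frac{(|p||x|)^{n+1}}{(n+1)!}\le C^nn^{-n/2}=o(e^{-D}).$$
The last step uses $\frac n2\log n\sim(1+\gamma)D$. We also have $g(p-x)=g(p)g(x)e^{p\cdot x}$ and $\|a\|_1\le C\|a\|_2/h$. Therefore, uniformly over $\|a\|_2\le he^D$,
$$\|\eta_a-gP_a\|_\infty=o(1),\qquad P_a(p):=\sum_xa_xg(x)\exp_n(p\cdot x).\tag{8}$$

*Lower bound.* Let $r=r_H/(1+\gamma)^2$. By (7), eventually $H(r,n)\le L/(1+\gamma)$. For $f$ as in Lemma 4, (8) gives $|gP_a|\le3$ on $E_r\times\{0\}$. Since $f(0)=a_0+P_a(0)$, Lemma 8 yields
$$|f(0)|\le4e^{L/(1+\gamma)}.$$
This is eventually less than $K$, because $L\to\infty$. Lemma 4 gives $\mathcal R\ge r$.

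*Upper bound.* Pass to a subsequence on which $L/D\to q\in[0,1)$, and take $\gamma$ with $(1+2\gamma)q<1-\gamma$. Set $k=\lfloor(1-\gamma)N/2\rfloor$ if $q=0$, and $k=0$ otherwise. Define $r$ by
$$H(r,2k)=(1+2\gamma)L .$$
Eventually $r\le(1+O(\gamma))r_H$. For $q=0$, this follows from (7). For $q>0$, it holds because $N=o(L)$, so that $r_H\sim\sqrt{2L}$.

Let $\mathcal L_k(v)=\sum_{j\le k}\binom kj(-v)^j/j!$ be the Laguerre polynomial, and put
$$P(p)=e^{r^2/2}\mathcal L_k(|p|^2-r^2),\qquad\psi=gP .$$
We have $e^{-v/2}|\mathcal L_k(v)|\le1$ for $v\ge0$ [15, (7.21.3)], and $\mathcal L_k(v)>0$ for $v<0$. This gives the first two conditions in (3).

For the third, note that $\psi(0)=Y(r)$, where $Y(x)=e^{x^2/2}\mathcal L_k(-x^2)$. Laguerre's equation gives
$$Y''+Y'/x=(4k+2+x^2)Y.$$
We compare $Y$ with $V=I_0(H)$, where $I_0$ is the modified Bessel function and $H=H(x,2k)$. Since $H\le xH'$, $H''\le1$ and $0\le I_0'\le I_0$,
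$$V''+\frac{V'}x=H'^2V+I_0'(H)\Big(H''+\frac{H'}x-\frac{H'^2}H\Big)\le(4k+1+x^2)V.$$
Hence $(x(Y'V-YV'))'\ge0$, and $Y/V$ is nondecreasing from its value $1$ at $0$. So $\psi(0)\ge I_0((1+2\gamma)L)\ge\cosh((1+\gamma)L)$ for large $L$.

It remains to find a small $a$ with $P_a=P$. This amounts to the equations
$$\sum_xa_xg(x)x^{\mathbf j}=\partial^{\mathbf j}P(0)\qquad\text{for all multi-indices with }|\mathbf j|\le n.\tag{9}$$
Write $\|P\|_*=\sum_{\mathbf j}|\partial^{\mathbf j}P(0)|$. Using $\||p|^{2i}\|_*\le2^i(2i)!\le8^i(i!)^2$ and then Lemma 8, we get
$$\|P\|_*\le e^{r^2/2}\sum_{j\le k}\binom kj\sum_{i\le j}\frac{r^{2(j-i)}}{(j-i)!}\,8^i\,i!\le16^kk!\,\psi(0)\le16^kk!\,e^{(1+2\gamma)L}.$$
For either choice of $k$, this is at most $e^{(1-\gamma+o(1))D}$.

Eventually $n\le D\le m$, so $l=\lfloor m/n\rfloor\ge m/(2n)$. The grid $X$ contains $l^2$ disjoint subgrids of size $(n+1)\times(n+1)$ and spacing $lh\ge A/n$. On each of them, the univariate Lagrange polynomials have coefficients bounded by
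$$\frac{(1+3A)^n}{(A/n)^n\min_j j!\,(n-j)!}\le C^n .$$
If $\sum_{\mathbf j}\ell_{x,\mathbf j}y^{\mathbf j}$ is the tensor Lagrange polynomial of the node $x$, then
$$a_x=g(x)^{-1}\sum_{\mathbf j}\ell_{x,\mathbf j}\,\partial^{\mathbf j}P(0)$$
solves (9) on that subgrid. Its norm is at most $C^n\|P\|_*$. Averaging the $l^2$ disjointly supported solutions divides this bound by $l$, and $1/l\le nh/A$. Since $n=o(D)$, the average satisfies
$$\|a\|_2\le hC^n\|P\|_*=o(he^D).$$
By (8) and Lemma 5, eventually $\mathcal R\le r$. Letting $\gamma\downarrow0$ in both bounds proves Theorem 2. ∎

## IV. Conclusion

For fine grids and small noise, we have found the leading term of the soft recovery radius at short times, and for weak sources at a fixed time. In the setting of Corollary 3, the radius of [1] is optimal at a fixed time and improves by exactly the factor $\kappa(\alpha)<2/\pi$ at short times. Our asymptotics do not cover the crossover $tD\asymp1$, the critical range $L/D\to1$, or bounded $L$ at a fixed time. Determining the constants there is a natural next step.
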